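\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb,mathtools}
\usepackage{algorithm,algorithmic}

\numberwithin{theorem}{section}
\numberwithin{corollary}{section}
\numberwithin{lemma}{section}
\numberwithin{definition}{section}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Modular plus Submodular Maximization with Demand Queries: Tight Bounds under a Cardinality Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Modular plus Submodular Maximization with Demand Queries}
\institute{}
\maketitle

\begin{abstract}
Sun, Wu, Xu and Zhou maximize the sum of a non-negative submodular function $f$ and a modular function $\ell$ of arbitrary sign over a down-closed polytope. They obtain nearly $\frac1e f(OPT)+\frac{\beta-e}{e(\beta-1)}\ell(OPT)$, where $\beta$ is the ratio of the positive to the negative modular weight of the optimum. We ask how far such a guarantee can be improved when the unconstrained problem is solved for free, that is, when $f$ has a demand oracle accepting prices of both signs. For a cardinality constraint we give the exact answer. For every $\beta\neq1$ and $\alpha\in[0,1/2]$, polynomially many value and demand queries yield $\alpha f(OPT)+\frac{(1-\alpha)\beta-\alpha}{\beta-1}\ell(OPT)$. A better factor for $\ell(OPT)$, or any $\alpha>1/2$, needs exponentially many. Our main tool turns any gap between the multilinear extension and the concave closure into a lower bound for demand queries. It also settles the monotone case. Under a cardinality constraint, the best factor for $f$ next to a factor $\lambda\in[1/2,1]$ for $\ell$ is $1-1/(4\lambda)$, and for $\ell=0$ the ratio $8/9$ of Badanidiyuru, Dobzinski and Oren is optimal. Under a partition matroid, the monotone ratio $1-1/e$ remains optimal with demand queries.

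\keywords{Submodular maximization \and Modular function \and Demand oracle \and Query complexity \and Concave closure}
\end{abstract}

\section{Introduction}
Cuts, coverage and facility location all exhibit diminishing returns, and submodular maximization treats them in one framework. In applications an element often carries a cost or a reward of its own as well. This leads to the problem
$$\max_{S\in\mathcal I} f(S)+\ell(S),$$
where $f$ is non-negative and submodular, $\ell$ is modular, and $\mathcal I$ is a down-closed family of sets. Since the sum may be negative, guarantees assign separate factors to the two terms.

Most work assumes a value oracle for $f$. For monotone $f$ and $\ell=0$, continuous greedy attains $1-1/e$ over a matroid \cite{CCPV11}, which is optimal \cite{NW78}. Sviridenko et al. \cite{SVW17} showed that a modular term can be added with factor $1$. Feldman \cite{Feldman21} removed their guessing step and identified the optimal pairs of factors $(1-e^{-\lambda},\lambda)$, $\lambda\in[0,1]$.

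For non-monotone $f$, Lu et al. \cite{LYG21} obtained the pair $(1/e,1)$ for non-positive $\ell$ from measured continuous greedy \cite{FNS11}. Sun et al. \cite{SWXZ22} allowed both signs. They split the optimum into its elements $OPT^+$ of non-negative weight and its elements $OPT^-$ of negative weight, and set $\beta=\ell(OPT^+)/|\ell(OPT^-)|$. Up to small errors, their fractional solution has value at least
\begin{equation}\label{eq_sun}
\frac1e f(OPT)+\frac{\beta-e}{e(\beta-1)}\,\ell(OPT).
\end{equation}
They also state a hardness bound of $0.478$, based on \cite{GV11}. Bodek and Feldman \cite{BF22} showed that this bound holds even without a constraint. Qi \cite{Qi22} improved both the algorithms and the hardness bounds. In particular, for non-negative $\ell$ over a matroid he obtained nearly $(1/e,1-1/e)$ and proved that the two factors cannot sum to more than $1$. For $\ell=0$, Feldman and Kuhnle \cite{FK26} lowered the hardness bound to $8/17$. Chen et al. \cite{CGLSZ26} characterized the optimal ratio over matroids, which lies between $0.463$ and $0.471$ \cite{AD26,AL26}.

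With a value oracle, then, the problem is already hard for $\mathcal I=2^{\cS}$. We ask which part of the loss in \eqref{eq_sun} remains when this source of hardness is removed. We give the algorithm an exact solver for $\max_{S\subseteq\cS}f(S)+\ell'(S)$, for every modular $\ell'$. This is the demand oracle of combinatorial auctions, with the sign restriction on prices dropped just as \cite{SWXZ22} drops it for $\ell$.

Demand queries are known to help. Feige and Vondr\'ak \cite{FV10} use them to beat $1-1/e$ for submodular welfare. The work closest to ours is that of Badanidiyuru, Dobzinski and Oren \cite{BDO12}. For $\ell=0$ and a cardinality constraint, they obtain $8/9$ for monotone submodular functions and $1/2$ for subadditive functions, monotone or not. They prove that $1/2$ is optimal in the subadditive class. For submodular functions, their lower bound excludes a fully polynomial approximation scheme under a knapsack constraint. A constant-factor lower bound with demand queries is known for a different objective, contract design with submodular rewards \cite{DEFK25}. We know of no earlier one for submodular maximization under a cardinality or matroid constraint.

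\subsection{Our Contribution}
We determine the optimal counterpart of \eqref{eq_sun} for a cardinality constraint. Put
$$\kappa(\alpha,\beta)=\frac{(1-\alpha)\beta-\alpha}{\beta-1},\qquad \kappa(\alpha,\infty)=1-\alpha .$$

\begin{theorem}{(Informal)}\label{inf_main}
Under a cardinality constraint, polynomially many value and demand queries suffice to find a set of value at least
$$\max\Big\{\ell(OPT^+),\ \tfrac12\big(f(OPT)+\ell(OPT)\big)\Big\}.$$
For $\beta\ne1$ and $\alpha\in[0,1/2]$, this is at least $\alpha f(OPT)+\kappa(\alpha,\beta)\ell(OPT)$. For each fixed $\beta\neq1$, improving the factor $\kappa(\alpha,\beta)$ by a constant needs exponentially many queries. So does any $\alpha>1/2$, whatever the factor of $\ell(OPT)$.
\end{theorem}

A better factor means a larger one if $\beta>1$ and a smaller one if $\beta<1$. At $\alpha=1/e$ the limit is $\frac{(e-1)\beta-1}{e(\beta-1)}$. The cardinality polytope is down-closed, so no algorithm for the problem of \cite{SWXZ22} passes this limit with polynomially many queries. At $\beta=\infty$ the limit is $1-1/e$, which Qi approaches with value queries alone.

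\begin{theorem}{(Informal)}\label{inf_mono}
Let $f$ be monotone, and allow polynomially many value and demand queries.
\begin{enumerate}
\item Under a cardinality constraint, the best factor of $f(OPT)$ next to $\lambda\ell(OPT)$ is $\lambda$ for $0<\lambda\le1/2$ and $1-\frac1{4\lambda}$ for $1/2\le\lambda\le1$.
\item Under a cardinality constraint with $\ell=0$, the best ratio is $8/9$.
\item Under a partition matroid, the pairs $(1-e^{-\lambda},\lambda)$, $0<\lambda\le1$, cannot be improved. Neither can the ratio $1-1/e$ for $\ell=0$.
\end{enumerate}
\end{theorem}

Our algorithm is a short adaptation of the method of \cite{BDO12}. The main contribution is the lower bounds, which come from one reduction.

\begin{theorem}{(Informal)}\label{inf_lift}
Take a fixed instance and a random set whose vector of marginals is feasible, rational and strictly between $0$ and $1$. Replace every element by a large block. Then a feasible set, worth nearly as much as the random set is in expectation, can be hidden in the blocks. With subexponentially many value and demand queries, an algorithm gets essentially no more than the optimum of the multilinear relaxation of the fixed instance.
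\end{theorem}

The largest expected value of a random set with given marginals is the concave closure. Thus a correlation gap \cite{ADSY10}, measured between the optima of the two relaxations, is a lower bound for demand queries.

The blocks and the slow interpolation in the proof come from Vondr\'ak's symmetry gap method \cite{Von13}. Ene et al. \cite{EVW13} turned integrality gaps into symmetry gaps for partitioning problems. Chen et al. \cite{CGLSZ26} hide marked sets of any density through a first-order balance condition, and the substitution \eqref{eq_phi} below also occurs in their work. These arguments do not cover demand queries, which search all sets at once and may return the hidden one. Our new step is Lemma~\ref{lem_price}. For fixed prices, with high probability, every set that exploits the hidden one can be imitated, in value and in price, by a mixture of sets built from the cheapest elements of the blocks. Those sets may violate the constraint, so the demand oracle can use them while the algorithm cannot output them.

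\subsection{Organization}
Section~\ref{sec_pre} fixes the model. Section~\ref{sec_analysis} analyzes the algorithm, and Section~\ref{sec_add} treats monotone functions. Section~\ref{sec_hard} proves the reduction and the matching lower bounds. Section~\ref{sec_con} concludes.

\section{Preliminaries}\label{sec_pre}
Let $\cS$ be a ground set of $n$ elements. Throughout, $f:2^{\cS}\to\mathbb R_{\ge0}$ is submodular, that is, $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. The modular function $\ell(S)=\sum_{s\in S}\ell(s)$ is given explicitly. We write $h=f+\ell$, and $OPT$ is a feasible set maximizing $h$. For any set $O$, let $O^+=\{s\in O:\ell(s)\ge0\}$ and $O^-=O\setminus O^+$.

For $\bx\in[0,1]^{\cS}$, let $R_{\bx}$ contain each $s$ independently with probability $\bx(s)$. The multilinear extension of $f$ is $F(\bx)=\E[f(R_{\bx})]$, and $L(\bx)=\sum_s\ell(s)\bx(s)$. All second partial derivatives of $F$ are non-positive. Its first partial derivatives are non-negative if $f$ is monotone. We write $\odot$ for the coordinate-wise product and $t_+$ for $\max\{t,0\}$.

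A \emph{value query} returns $f(S)$ for a given set $S$. A \emph{demand query} specifies prices $\pi\in\mathbb R^{\cS}$ and returns a set maximizing $f(S)-\pi(S)$ over all $S\subseteq\cS$. Ties are broken by an arbitrary fixed order on $2^{\cS}$. Our algorithm works for any tie-breaking. Our lower bounds also cover the usual oracle, which accepts only non-negative prices.

\begin{definition}
A guarantee \emph{needs exponentially many queries} if there is $c>0$ such that the following holds for infinitely many $n$. Every randomized algorithm making at most $e^{cn}$ value and demand queries violates the guarantee on some instance with $n$ elements, both in expectation and with probability $1-e^{-\Omega(n)}$. The algorithm may use unlimited computation. It may output a point $\bx$ of the constraint polytope, whose value is $F(\bx)+L(\bx)$.
\end{definition}

We need two standard lemmata.

\begin{lemma}{(\cite{Hoe63})}\label{lem_hoeffding}
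Let $y_1,\dots,y_j\in[0,1]$, and let $T$ be a uniformly random subset of $\{1,\dots,j\}$ of size $qj$. For all $r>0$,
$$\Pr\Big[\Big|\sum_{i\in T}y_i-q\sum_{i=1}^jy_i\Big|>r\Big]\le2e^{-2r^2/j}.$$
\end{lemma}

\begin{lemma}\label{lem_thin}
Let $X\subsetneq Y$ with $|X|\le k\le|Y|$, and put $y=(k-|X|)/|Y\setminus X|$. With $\mathcal O(n^2)$ value queries we can find a set $\mathrm{Thin}(X,Y)$ of size $k$ on which $h$ is at least $(1-y)h(X)+y\,h(Y)$.
\end{lemma}
\begin{proof}
Start with $S=Y$. While $|S|>k$, delete the element $s\in S\setminus X$ that maximizes $h(S-s)$. By submodularity, $\sum_{s\in S\setminus X}(h(S)-h(S-s))\le h(S)-h(X)$. Hence, with $j=|S\setminus X|$, the deleted element satisfies
$$h(S-s)-h(X)\ge\frac{j-1}{j}\big(h(S)-h(X)\big).$$
The factors $(j-1)/j$ are non-negative and their product is $y$. \qed
\end{proof}

\section{Analysis}\label{sec_analysis}
In this section and the next, the constraint is $|S|\le k$. Algorithm~\ref{alg} takes a weight $\rho\in(0,1]$ and works with $h_\rho=\rho f+\ell$. As in \cite{BDO12}, it finds an optimal mixture of two sets with expected size $k$, and then rounds the mixture. A maximizer of $h_\rho(S)-\mu|S|$ costs one demand query, with prices $(\mu-\ell(s))/\rho$.

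\begin{algorithm}[htbp]
\caption{\textsc{Two-Set Rounding with a Modular Term}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE oracles for $f$, modular function $\ell$, bound $k$, weight $\rho$.
\ENSURE a set of size at most $k$.
\STATE Let $S_\ell$ maximize $\ell$ among the sets of size at most $k$.
\STATE Let $A\leftarrow\emptyset$, and let $B$ maximize $h_\rho$ over all sets.
\STATE If $|B|\le k$, return whichever of $B$ and $S_\ell$ has the larger value of $h$.\label{line_early}
\LOOP
\STATE $\mu\leftarrow(h_\rho(B)-h_\rho(A))/(|B|-|A|)$.
\STATE Let $S$ maximize $h_\rho(S)-\mu|S|$ over all sets.
\STATE If $h_\rho(S)-\mu|S|=h_\rho(A)-\mu|A|$, leave the loop.
\STATE If $|S|\le k$, set $A\leftarrow S$. Otherwise set $B\leftarrow S$.
\ENDLOOP
\STATE Return the set with the largest value of $h$ among $S_\ell$, $A$, $\mathrm{Thin}(\emptyset,B)$, $\mathrm{Thin}(A,A\cup B)$ and $\mathrm{Thin}(A\cap B,B)$.
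\end{algorithmic}
\end{algorithm}

Let $ALG$ be the value of $h$ on the output. Note that $ALG\ge\ell(S_\ell)\ge0$.

\subsection{The Optimal Mixture}
Suppose that the algorithm enters the loop. For the final sets $A$ and $B$, define $p\in[0,1)$ by $k=(1-p)|A|+p|B|$, and put
$$\bar f=(1-p)f(A)+pf(B),\qquad\bar\ell=(1-p)\ell(A)+p\,\ell(B).$$

\begin{lemma}\label{lem_mixture}
The loop ends after at most $n$ iterations, and $\rho\bar f+\bar\ell\ge h_\rho(O)$ for every $O$ with $|O|\le k$.
\end{lemma}
\begin{proof}
We maintain that $|A|\le k<|B|$, and that $A$ and $B$ maximize $h_\rho(S)-\mu'|S|$ for some multipliers $\mu'=\mu_A$ and $\mu'=\mu_B\ge0$, respectively. Initially $\mu_A$ is any sufficiently large number and $\mu_B=0$. The two sets tie at $\mu$, so $\mu_B\le\mu\le\mu_A$.

If the loop continues, then $S$ is strictly better than $A$ at $\mu$ and no better at $\mu_A$. This gives $|S|>|A|$. In the same way $|S|<|B|$. So the invariant is kept and $|B|-|A|$ decreases.

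At the end, both $A$ and $B$ are maximizers at $\mu\ge0$. Therefore
$$h_\rho(O)-\mu k\le h_\rho(O)-\mu|O|\le\rho\bar f+\bar\ell-\mu k .$$
\qed
\end{proof}

\subsection{Approximation Guarantee}
\begin{lemma}\label{lem_half}
If the algorithm enters the loop, then $(2-p)ALG\ge\bar f+\bar\ell$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem_thin} and $h(\emptyset)\ge0$ give $ALG\ge\frac{k}{|B|}h(B)$. Since $p\le k/|B|$ and $ALG\ge0$, we get $ALG\ge p\,h(B)$. Add $(1-p)ALG\ge(1-p)h(A)$. \qed
\end{proof}

\begin{theorem}\label{thm_alg}
Algorithm~\ref{alg} is deterministic and makes at most $n+1$ demand queries and $\mathcal O(n^2)$ value queries. With $\rho=1$, for every $O$ with $|O|\le k$ and every $\alpha\in[0,1/2]$,
$$ALG\ge\max\big\{\ell(O^+),\tfrac12h(O)\big\}\ge\alpha f(O)+(1-\alpha)\ell(O^+)+\alpha\ell(O^-).$$
For $O=OPT$ and $\beta\ne1$, the right-hand side is $\alpha f(OPT)+\kappa(\alpha,\beta)\ell(OPT)$.
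\end{theorem}
\begin{proof}
The query bounds follow from Lemmata~\ref{lem_thin} and~\ref{lem_mixture}. We have $ALG\ge\ell(S_\ell)\ge\ell(O^+)$. If the algorithm stops in Line~\ref{line_early}, then $ALG\ge\max\{0,h(O)\}$. Otherwise Lemmata~\ref{lem_mixture} and~\ref{lem_half} give $2ALG\ge h(O)$. For the second inequality, average the two terms of the maximum with weights $1-2\alpha$ and $2\alpha$. The last claim follows from the definition of $\beta$. \qed
\end{proof}

\section{Additional Results}\label{sec_add}
When $f$ is monotone, the last two candidates of Algorithm~\ref{alg} give more. Define
$$\alpha^*(\lambda)=\begin{cases}\lambda,&0<\lambda\le1/2,\\[2pt] 1-\frac1{4\lambda},&1/2\le\lambda\le1.\end{cases}$$
Note that $\alpha^*(\lambda)\le\lambda$.

\begin{theorem}\label{thm_mono}
Let $f$ be monotone, $\lambda\in(0,1]$ and $\rho=\alpha^*(\lambda)/\lambda$. For every $O$ with $|O|\le k$, Algorithm~\ref{alg} satisfies $ALG\ge\alpha^*(\lambda)f(O)+\lambda\ell(O)$.
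\end{theorem}
\begin{proof}
If the algorithm stops in Line~\ref{line_early}, then
$$ALG\ge\max\{0,h(B)\}\ge\lambda h_\rho(B)\ge\lambda h_\rho(O).$$
Otherwise, by Lemma~\ref{lem_mixture}, it suffices to prove $ALG\ge\alpha^*(\lambda)\bar f+\lambda\bar\ell$. If $\lambda\le1/(2-p)$, this follows from Lemma~\ref{lem_half} and $ALG\ge0$. So assume $\lambda>1/(2-p)\ge1/2$.

Let $y_1=(k-|A|)/|B\setminus A|$ and $y_2=(k-|A\cap B|)/|B\setminus A|$. The definition of $p$ gives $y_1\le p$ and $(1-p)y_1+py_2=p$. Hence $r\coloneqq(1-p)y_1=p(1-y_2)$ is at most $p(1-p)$. Apply Lemma~\ref{lem_thin} to the last two candidates and average with weights $1-p$ and $p$:
$$ALG\ge\bar f+\bar\ell-r\big[h(A)+h(B)-h(A\cup B)-h(A\cap B)\big].$$
The modular term cancels in the bracket. By monotonicity and non-negativity, the rest is at most $\min\{f(A),f(B)\}\le\bar f$. Thus
\begin{equation}\label{eq_mono}
ALG\ge\big(1-p(1-p)\big)\bar f+\bar\ell .
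\end{equation}
Put $\theta=(\lambda(2-p)-1)/(1-p)\in(0,1]$. Average \eqref{eq_mono} and $ALG\ge(\bar f+\bar\ell)/(2-p)$ with weights $\theta$ and $1-\theta$. The factor of $\bar\ell$ becomes $\lambda$. The factor of $\bar f$ becomes
$$\lambda-\theta p(1-p)=p+\lambda(1-p)^2\ge1-\frac1{4\lambda}.$$
\qed
\end{proof}

\section{Inapproximability Results}\label{sec_hard}
We first state the reduction. A \emph{base instance} consists of
\begin{itemize}
\item a non-negative submodular function $g$ on $\{1,\dots,m\}$, with multilinear extension $G$, and a linear function $\Lambda(\bw)=\sum_i\Lambda_iw_i$;
\item a polytope $\mathcal Q\subseteq[0,1]^m$ and positive integers $s_1,\dots,s_m$;
\item a random vector $\xi\in\{0,1\}^m$ whose mean $\bq$ is rational and lies in $\mathcal Q\cap(0,1)^m$. Its coordinates may be dependent.
\end{itemize}
For $\bu,\bv\in[0,1]^m$ define
\begin{equation}\label{eq_phi}
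\bz=\xi\odot\bu+(\mathbf1-\xi)\odot\bv,\qquad \bw=\E[\bz],\qquad\Phi(\bu,\bv)=\E[G(\bz)].
\end{equation}

Let $N$ be a multiple of the denominators of $\bq$. The ground set is a disjoint union of blocks $\cS_1,\dots,\cS_m$ of sizes $n_i=s_iN$. Choose uniformly random subsets $T_i\subseteq\cS_i$ of size $q_in_i$, and let $T=\bigcup_iT_i$ be the \emph{hidden set}. For $\bx\in[0,1]^{\cS}$, let $u_i(\bx)$, $v_i(\bx)$ and $w_i(\bx)$ be the averages of $\bx$ over $T_i$, $\cS_i\setminus T_i$ and $\cS_i$. We use the same notation for sets, through their indicator vectors. Then $w_i=q_iu_i+(1-q_i)v_i$, as in \eqref{eq_phi}, and $\bw(\bx)$ does not depend on $T$. Put
$$\ell(s)=\Lambda_i/n_i\quad(s\in\cS_i),\qquad\mathcal P=\{\bx\in[0,1]^{\cS}:\bw(\bx)\in\mathcal Q\}.$$
Thus $L(\bx)=\Lambda(\bw(\bx))$. The hidden set has $(\bu,\bv)=(\mathbf1,\mathbf0)$. It is feasible, $\ell(T)=\Lambda(\bq)$, and $\Phi(\mathbf1,\mathbf0)=\E[G(\xi)]$.

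\begin{theorem}\label{thm_lift}
For every base instance and $\epsilon>0$, there are $c>0$ and a $C^2$ function $\Psi$ on $[0,1]^{2m}$ such that the following holds for all sufficiently large $N$ as above.
\begin{enumerate}
\item[(a)] The function $\Psi-\Phi$ and its first partial derivatives are at most $\epsilon$ in absolute value.
\item[(b)] For every $T$, the function $f_T(S)=\Psi(\bu(S),\bv(S))$ is non-negative and submodular. It is monotone if $g$ is.
\item[(c)] Suppose that an algorithm knows everything except $T$, makes at most $e^{cN}$ value and demand queries to $f_T$, and outputs $\bx\in\mathcal P$. With probability at least $1-2e^{-cN}$ over $T$ and its own randomness,
$$F_T(\bx)+L(\bx)\le\max_{\bw\in\mathcal Q}\big(G(\bw)+\Lambda(\bw)\big)+\epsilon,$$
where $F_T$ is the multilinear extension of $f_T$.
\end{enumerate}
\end{theorem}

By averaging, for each algorithm the probability bound in (c) holds for some fixed $T$. All objective values are bounded independently of $N$, so the bound on the value also holds in expectation, up to $o(1)$. We prove the theorem in the next two subsections and then apply it.

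\subsection{Auxiliary Function}
Let $D=\|\bu-\bv\|_2^2\le m$ and $q_*=\min_i\min\{q_i,1-q_i\}$. For a small $\eta\in(0,1)$ put
$$\hat G(\bw)=G(\bw)+\eta\big(2-e^{-\sum_iw_i}\big),\qquad H(\bu,\bv)=\hat G(\bw),\qquad\hat\Phi(\bu,\bv)=\E[\hat G(\bz)].$$
We pass slowly from $H$, which reveals nothing about $T$, to $\hat\Phi-\sigma D$. The small penalty $\sigma D$ will absorb the random fluctuation of prices.

\begin{lemma}\label{lem_smooth}
For all sufficiently small $\eta$ there are $\sigma,\delta>0$ and a $C^2$ function $\psi:[0,\infty)\to[0,1]$, vanishing on $[0,\delta]$, such that
\begin{equation}\label{eq_psi}
\Psi=\big(1-\psi(D)\big)H+\psi(D)\big(\hat\Phi-\sigma D\big)
\end{equation}
satisfies (a) and (b) of Theorem~\ref{thm_lift}.
\end{lemma}
\begin{proof}
Let $0<\sigma\le\eta/m$ and $W=\hat\Phi-H-\sigma D$, so that $\Psi=H+\psi(D)W$. On the diagonal $\bu=\bv$ we have $\bz=\bw$. Hence $W=0$ there, and
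$$\partial_{u_i}\hat\Phi=\E[\xi_i]\,\partial_i\hat G(\bw)=\partial_{u_i}H,\qquad
\partial_{v_i}\hat\Phi=\E[1-\xi_i]\,\partial_i\hat G(\bw)=\partial_{v_i}H .$$
So $\nabla W$ also vanishes on the diagonal. Let $j,j'$ range over the $2m$ coordinates. Taylor's theorem at $(\bv,\bv)$ gives a constant $K$, independent of $\eta$ and $\sigma$, with
\begin{equation}\label{eq_taylor}
|W|\le KD,\qquad|\partial_jW|\le K\sqrt D .
\end{equation}
Also $|\partial_jD|\le2\sqrt D$ and $|\partial_{jj'}D|\le2$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\psi(0)=0$ and
$$\psi(t)=(1-\eta)\,\chi\Big(1+\frac{\ln(t/\eta)}{R}\Big)\quad(t>0),\qquad\delta=\eta e^{-R}.$$
Then $\psi=0$ on $[0,\delta]$ and $\psi=1-\eta$ on $[\eta,\infty)$. Given $\sigma$, choose $R$ so large that $|t\psi'(t)|\le\sigma$ and $|t^2\psi''(t)|\le\sigma$ for all $t$. Differentiation gives
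\begin{align*}
\partial_j\Psi={}&(1-\psi)\partial_jH+\psi\,\partial_j\hat\Phi+\big[(\psi'W-\sigma\psi)\,\partial_jD\big],\\
\partial_{jj'}\Psi={}&(1-\psi)\partial_{jj'}H+\psi\,\partial_{jj'}\hat\Phi+\big[(\psi'W-\sigma\psi)\,\partial_{jj'}D\\
&\qquad+\psi'(\partial_jD\,\partial_{j'}W+\partial_{j'}D\,\partial_jW)+\psi''W\,\partial_jD\,\partial_{j'}D\big].
\end{align*}
By \eqref{eq_taylor}, the two square brackets are at most $2\sqrt m(1+K)\sigma$ and $(2+10K)\sigma$ in absolute value.

Both $\bz$ and $\bw$ are linear in $(\bu,\bv)$ with non-negative coefficients. Therefore $\partial_{jj'}\hat\Phi\le0$ and $\partial_{jj'}H\le-\eta e^{-m}q_*^2$, also for $j=j'$. If $g$ is monotone, then $\partial_j\hat\Phi\ge0$ and $\partial_jH\ge\eta e^{-m}q_*$. Choose $\sigma$ so small that both bounds on the brackets are below $\eta^2e^{-m}q_*^2$. Since $1-\psi\ge\eta$, all second partial derivatives of $\Psi$ are then non-positive. If $g$ is monotone, all first partial derivatives are non-negative.

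Adding a given element to a set increases one coordinate of $(\bu,\bv)$ by a fixed amount. So $f_T$ is submodular, and it is monotone if $g$ is. It is non-negative by \eqref{eq_psi}, because $H\geq0$ and $\hat\Phi\ge\eta\ge\sigma D$. This proves (b).

For (a), write
$$\Psi-\Phi=(\hat\Phi-\Phi)-\sigma D-(1-\psi(D))W .$$
The first two terms and their first partial derivatives are $\mathcal O(\eta)$. At every point, $D\le\eta$ or $1-\psi(D)=\eta$. By \eqref{eq_taylor} and $|D\psi'(D)|\le\sigma$, the last term and its first partial derivatives are therefore $\mathcal O(\sqrt\eta)$. The implied constants depend only on the base instance. \qed
\end{proof}

From now on, fix such an $\eta\le\epsilon/4$ together with $\sigma$, $\delta$ and $\Psi$. Let $f_0(S)=\hat G(\bw(S))$. This function does not depend on $T$. It is non-negative and submodular, and it is monotone if $g$ is.

Call a point or a set \emph{balanced} if its value of $D$ is at most $\delta$. On balanced sets, $f_T=f_0$. We have
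$$u_i(\bx)-v_i(\bx)=\frac{\sum_{s\in T_i}\bx(s)-q_i\sum_{s\in\cS_i}\bx(s)}{q_i(1-q_i)n_i}.$$
So by Lemma~\ref{lem_hoeffding}, any fixed $\bx$ is balanced with probability $1-e^{-\Omega(N)}$, uniformly in $\bx$.

\subsection{Demand Queries}
Choose a constant $M$ with $|\partial_i\hat G|<M$ and $|\partial_j\Psi|<q_*M$ everywhere. Then all marginal gains of $f_0$ and of every $f_T$ are smaller than $M/N$ in absolute value. The next lemma holds for all sets simultaneously, including sets that depend on $T$.

\begin{lemma}\label{lem_price}
Fix prices $\pi\in[-M/N,M/N]^{\cS}$, and let $U=\max_S(f_0(S)-\pi(S))$. With probability $1-e^{-\Omega(N)}$ over $T$, uniformly in $\pi$, every $S\subseteq\cS$ satisfies
$$\hat\Phi(\bu(S),\bv(S))-\pi(S)<U+\sigma\delta .$$
\end{lemma}
\begin{proof}
Sort each block by increasing price, breaking ties independently of $T$. Let $\gamma=\sigma\delta/(8mM)$. By Lemma~\ref{lem_hoeffding} and a union bound, with probability $1-e^{-\Omega(N)}$ every prefix $C$ of every block $\cS_i$ satisfies
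\begin{equation}\label{eq_prefix}
\big||C\cap T_i|-q_i|C|\big|\le\gamma N .
\end{equation}
Assume this event. The elements of $\cS_i$ of price at most $r$ form a prefix. Hence, for every $t\in[-M/N,M/N]$,
\begin{equation}\label{eq_layer}
\begin{aligned}
\sum_{s\in T_i}(t-\pi(s))_+&=\int_{-M/N}^t\big|\{s\in T_i:\pi(s)\le r\}\big|\,dr\\
&\le q_i\sum_{s\in\cS_i}(t-\pi(s))_++2M\gamma .
\end{aligned}
\end{equation}

For $y\in[0,1]$, let $C_i(y)$ be the prefix of $\cS_i$ of length $\lceil yn_i\rceil$. Take any set $S$, with averages $\bu,\bv$. Let $t$ be the largest price in $C_i(u_i)$, or $t=-M/N$ if this prefix is empty. Then
$$\pi(C_i(u_i))=t\lceil u_in_i\rceil-\sum_{s\in\cS_i}(t-\pi(s))_+ .$$
Since $\pi(s)\ge t-(t-\pi(s))_+$ and $|S\cap T_i|=q_iu_in_i$, inequality \eqref{eq_layer} gives
\begin{align*}
\pi(S\cap T_i)&\ge t\,q_iu_in_i-\sum_{s\in T_i}(t-\pi(s))_+\\
&\ge q_i\Big(\pi(C_i(u_i))-\frac MN\Big)-2M\gamma .
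\end{align*}
Inequality \eqref{eq_prefix} also holds with $\cS_i\setminus T_i$ and $1-q_i$ in place of $T_i$ and $q_i$. So the same argument gives
$$\pi\big(S\cap(\cS_i\setminus T_i)\big)\ge(1-q_i)\Big(\pi(C_i(v_i))-\frac MN\Big)-2M\gamma .$$

Now draw $\xi$, form $\bz$ as in \eqref{eq_phi}, and let $S_\xi=\bigcup_iC_i(z_i)$. Here $z_i=u_i$ with probability $q_i$, and $z_i=v_i$ otherwise. Summing the last two bounds over the blocks yields
$$\E[\pi(S_\xi)]\le\pi(S)+4mM\gamma+\frac{mM}N .$$
Each coordinate of $\bw(S_\xi)$ is within $1/N$ of the corresponding coordinate of $\bz$. Hence $\E[f_0(S_\xi)]\ge\hat\Phi(\bu,\bv)-mM/N$. Finally, $f_0(S_\xi)-\pi(S_\xi)\le U$ for every outcome of $\xi$. Therefore
$$\hat\Phi(\bu,\bv)-\pi(S)\le U+\frac{\sigma\delta}2+\frac{2mM}N,$$
which is less than $U+\sigma\delta$ for large $N$. \qed
\end{proof}

\begin{lemma}\label{lem_demand}
For any fixed $\pi\in\mathbb R^{\cS}$, the demand oracles of $f_T$ and $f_0$ return the same set with probability $1-e^{-\Omega(N)}$, uniformly in $\pi$.
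\end{lemma}
\begin{proof}
For either function, an element of price at least $M/N$ lies in no maximizer, and an element of price at most $-M/N$ lies in every maximizer. Clipping the prices to $[-M/N,M/N]$ therefore changes neither family of maximizers. So we may assume that the prices lie in this interval.

Let $S_0$ be the answer for $f_0$. It does not depend on $T$. With probability $1-e^{-\Omega(N)}$, the set $S_0$ is balanced and the conclusion of Lemma~\ref{lem_price} holds. Assume both, and consider any set $S$. If $\psi(D)=0$ at $S$, then
$$f_T(S)-\pi(S)=f_0(S)-\pi(S)\le U .$$
If $\psi(D)>0$, then $D>\delta$, and \eqref{eq_psi} gives
$$f_T(S)-\pi(S)=(1-\psi)\big(f_0(S)-\pi(S)\big)+\psi\big(\hat\Phi-\pi(S)-\sigma D\big)<U .$$
The set $S_0$ attains $U$ under $f_T$. Thus $S_0$ is a maximizer for $f_T$, and every maximizer for $f_T$ is one for $f_0$. As $S_0$ comes first among the latter in the tie-breaking order, it is also the answer for $f_T$. \qed
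\end{proof}

\begin{proof}[of Theorem~\ref{thm_lift}]
Only (c) remains. Choose $c>0$ so that, for large $N$, each of the following events has probability at most $e^{-2cN}$: a fixed point is not balanced; a fixed demand query is answered differently by $f_T$ and $f_0$.

Fix the random bits of the algorithm and run it on $f_0$. Its queries and its output $\bx$ do not depend on $T$. With probability at least $1-(e^{cN}+1)e^{-2cN}\geq1-2e^{-cN}$, the function $f_T$ gives the same answers to all these queries and $\bx$ is balanced. In that case the run on $f_T$ also outputs $\bx$.

For every $T$, the random vector $(\bu(R_{\bx}),\bv(R_{\bx}))$ has mean $(\bu(\bx),\bv(\bx))$, and its coordinates have variance $\mathcal O(1/N)$. Since $\Psi$ is Lipschitz and $\bx$ is balanced,
\begin{align*}
F_T(\bx)&\le\Psi(\bu(\bx),\bv(\bx))+\mathcal O(N^{-1/2})\\
&=\hat G(\bw(\bx))+\mathcal O(N^{-1/2})\le G(\bw(\bx))+\epsilon
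\end{align*}
for large $N$. Add $L(\bx)=\Lambda(\bw(\bx))$ and use $\bw(\bx)\in\mathcal Q$. \qed
\end{proof}

\subsection{Non-monotone Case}
If $\mathcal Q=\{\bw\in[0,1]^m:\sum_is_iw_i\le\sum_is_iq_i\}$, then $\mathcal P$ is the cardinality polytope with $k=|T|$. We use this choice to match Theorem~\ref{thm_alg}. The base instance is a single directed arc plus linear terms. Directed arcs also underlie Vondr\'ak's value-oracle bound for matroid bases \cite{Von13}. Since $\beta$ is defined through the true optimum, we also prove that the hidden set is that optimum.

\begin{theorem}\label{thm_hard}
Let $a\ge0$, $0\le b<1$ and $\epsilon>0$. Consider the cardinality-constrained instances whose optimum is unique and satisfies
$$|f(OPT)-1|\le\epsilon,\qquad\ell(OPT^+)=a,\qquad\ell(OPT^-)=-b .$$
On these instances, reaching the value $\max\{a,\frac12(1+a-b)\}+\epsilon$ needs exponentially many queries.
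\end{theorem}
\begin{proof}
Put
$$d=\min\Big\{1,\frac{1+a+b}2\Big\},\qquad V=a+1-d,\qquad\Delta=d-b .$$
Then $V=\max\{a,\frac12(1+a-b)\}$ and $0<\Delta\le\min\{V,d\}$. Let $p$ be the reciprocal of an integer so large that $\frac{p}{1-p}V\le\min\{\Delta/8,\epsilon/3\}$. In particular $p\le1/8$. Take $m=2$, $(s_1,s_2)=(1,p^{-2})$ and
$$G(\bw)=\frac{1-d}{1-p}\,w_1+\frac dp\,(1-w_1)w_2,\qquad\Lambda(\bw)=\frac a{1-p}\,w_1-\frac bp\,w_2 .$$
The function $G$ is multilinear and non-negative, and its mixed derivative is negative. So it extends a non-negative submodular function. Let $\xi=(1,0)$ with probability $1-p$, and $\xi=(0,1)$ otherwise. Then $\E[G(\xi)]=1$, $\ell(T_1)=a$ and $\ell(T_2)=-b$. The cardinality constraint reads
\begin{equation}\label{eq_card}
w_2/p\le1+p(1-p-w_1).
\end{equation}

\emph{The value of the relaxation.} We have $d(1-w_1)-b\le\Delta(1-w_1)\le V(1-w_1)$. Hence, on $\mathcal Q$,
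$$G+\Lambda\le\frac{Vw_1}{1-p}+V(1-w_1)(1+p)\le\frac V{1-p}\le V+\frac\epsilon3 .$$

\emph{The optimum.} For a feasible set, put $x=1-u_1$, $y=1-u_2$ and $t=(1-p)v_2/p$. Then \eqref{eq_card} implies $t\le y+px$, and
$$\Phi+\Lambda=V\Big(1-x+\frac{p\,v_1}{1-p}\Big)+d\big[xt+(1-v_1)(1-y)\big]-b(1-y+t).$$
The hidden set has $x=y=t=v_1=0$. Relative to it, $\Phi+\Lambda$ drops by
$$Z=Vx+\Delta y+d\,v_1(1-y)-\frac{pV}{1-p}\,v_1-(dx-b)t .$$
We use the two bounds
\begin{align*}
(dx-b)t&\le\Delta xt\le\Delta xy+pVx\le\tfrac12(Vx+\Delta y)+pVx,\\
\tfrac14\Delta y+d\,v_1(1-y)&\ge\tfrac14\Delta v_1 .
\end{align*}
With the choice of $p$ they give $Z\ge\frac\Delta8(x+y+v_1)$. Since $v_2\le t\le x+y$, we obtain
$$Z\ge\frac\Delta{16}\,\big\|(\bu,\bv)-(\mathbf1,\mathbf0)\big\|_1 .$$

Apply Theorem~\ref{thm_lift} with accuracy $\min\{\Delta/32,\epsilon/3\}$. By the derivative bound in (a), replacing $\Phi$ by $\Psi$ reduces this drop by at most half. So $T$ is the unique feasible maximizer of $f_T+\ell$, and $|f_T(T)-1|\le\epsilon$. By (c), the output has value at most $V+2\epsilon/3$, except with exponentially small probability. \qed
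\end{proof}

The case $a=b=0$ shows that $1/2$ is the optimal ratio for non-negative submodular functions under a cardinality constraint with demand queries. The general case completes the proof of Theorem~\ref{inf_main}.

\begin{corollary}\label{cor_beta}
Fix $\beta\in[0,\infty]\setminus\{1\}$. On cardinality-constrained instances whose optimum is unique and has ratio $\beta$, each of the following guarantees needs exponentially many queries:
\begin{enumerate}
\item[(i)] $\alpha f(OPT)+\kappa(\alpha,\beta)\ell(OPT)+\epsilon|\ell(OPT)|$, for any $\alpha\in[0,1/2]$ and $\epsilon>0$;
\item[(ii)] $\alpha f(OPT)+\lambda\ell(OPT)$, for any $\alpha>1/2$ and $\lambda\in\mathbb R$.
\end{enumerate}
\end{corollary}
\begin{proof}
We choose $a,b$ and then apply Theorem~\ref{thm_hard} with a sufficiently small accuracy $\epsilon'$.

For (i) with $\beta>0$, take $b=1/(1+\beta)$ and $a=1-b$. The value $a+\epsilon'$ cannot be reached. The guarantee asks for at least
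$$\alpha(1-\epsilon')+(1-\alpha)a-\alpha b+\epsilon|a-b|=a-\alpha\epsilon'+\epsilon|a-b|,$$
which is larger because $a\neq b$. For $\beta=0$, take $a=0$ and $b<1$ with $(1-b)/2<\epsilon b$. The guarantee asks for at least $\epsilon b-\epsilon'$, while $(1-b)/2+\epsilon'$ cannot be reached.

For (ii), let $a$ and $b$ tend to $0$ with ratio $\beta$. The guarantee tends to $\alpha$ and the bound of Theorem~\ref{thm_hard} tends to $1/2$, both up to $\mathcal O(\epsilon')$. \qed
\end{proof}

\subsection{Monotone Case}
\begin{theorem}\label{thm_hard_mono}
Let $\epsilon>0$ and $\lambda\in(0,1]$. For monotone $f$ and non-positive $\ell$, each of the following guarantees needs exponentially many queries:
\begin{enumerate}
\item[(i)] $(\alpha^*(\lambda)+\epsilon)f(OPT)+\lambda\ell(OPT)$ under a cardinality constraint;
\item[(ii)] $(8/9+\epsilon)f(OPT)$ under a cardinality constraint, with $\ell=0$;
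\item[(iii)] $(1-e^{-\lambda}+\epsilon)f(OPT)+\lambda\ell(OPT)$ under a partition matroid;
\item[(iv)] $(1-1/e+\epsilon)f(OPT)$ under a partition matroid, with $\ell=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we give a base instance and apply Theorem~\ref{thm_lift} with a sufficiently small accuracy $\epsilon'$.

We start with two remarks on a guarantee $\alpha f(OPT)+\lambda\ell(OPT)$. If $\alpha>\lambda$, it is impossible with any number of queries. Indeed, let $f(S)=|S\cap\{s\}|$ and $\ell=-(1-t)f$ with $0<t<\min\{1,\alpha-\lambda\}$. Then the guarantee exceeds the optimal value $t$. If $\alpha\le\lambda$, suppose that $G\le1$ and $\E[G(\xi)]=1$. Then $f_T(OPT)\le1+\epsilon'$ and $h(OPT)\ge1-\epsilon'+\Lambda(\bq)$. Writing $\alpha f+\lambda\ell=\lambda h-(\lambda-\alpha)f$, we obtain
\begin{equation}\label{eq_opt}
\alpha f_T(OPT)+\lambda\ell(OPT)\ge\alpha+\lambda\Lambda(\bq)-2\epsilon' .
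\end{equation}

(i) The first remark handles $\lambda\le1/2$. Let $\lambda>1/2$, and let $p\in(0,1)$ be rational. Take $\xi=(1,0)$ with probability $1-p$, and $\xi=(0,1)$ otherwise. Put
$$G(\bw)=1-(1-w_1)(1-w_2),\qquad\Lambda(\bw)=-(1-p)w_1 .$$
With $s_1=1$, the cardinality constraint implies $w_2\le p+1/s_2$. Hence
$$G+\Lambda=(1-w_1)w_2+w_1p\le p+1/s_2$$
on $\mathcal Q$, while $\Lambda(\bq)=-(1-p)^2$. Take $s_2$ large. By \eqref{eq_opt}, every $\alpha>p+\lambda(1-p)^2$ needs exponentially many queries. As $p$ tends to $1-\frac1{2\lambda}$, this bound tends to $1-\frac1{4\lambda}$.

(ii) Let $\xi$ be uniform on $\{(1,0),(0,1)\}$, and put
$$G(\bw)=w_2+\tfrac12w_1(1-w_2),\qquad\Lambda=0,\qquad(s_1,s_2)=(1,3).$$
Then $\E[G(\xi)]=3/4$, and the cardinality constraint is $w_1+3w_2\le2$. As $G$ is monotone, on $\mathcal Q$ we have
$$G(\bw)\le G\Big(w_1,\frac{2-w_1}3\Big)=\frac23-\frac{w_1(1-w_1)}6\le\frac23 .$$
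The ratio of $2/3$ to $3/4$ is $8/9$.

(iii) Let $m$ be large, $G(\bw)=1-\prod_i(1-w_i)$, $\mathcal Q=[0,1/m]^m$ and $s_i=1$. Let $\xi$ be a uniformly random standard unit vector. Then $\mathcal P$ is the polytope of the partition matroid that allows $N/m$ elements from each block. Write $t=\sum_iw_i$. On $\mathcal Q$,
$$G(\bw)\le1-e^{-t}+\sum_i\big(e^{-w_i}-1+w_i\big)\le1-e^{-t}+\frac1{2m}.$$
With $\Lambda(\bw)=-e^{-\lambda}t$, maximizing over $t$ gives $G+\Lambda\le1-e^{-\lambda}-\lambda e^{-\lambda}+\frac1{2m}$. Since $\Lambda(\bq)=-e^{-\lambda}$, the claim follows from \eqref{eq_opt}.

(iv) Use the base instance of (iii) with $\Lambda=0$, and note that $t\le1$ on $\mathcal Q$. \qed
\end{proof}

Part (i) is matched by Theorem~\ref{thm_mono}, and part (ii) by \cite{BDO12}. Parts (iii) and (iv) are matched, up to arbitrarily small errors, by the value-oracle algorithms of \cite{Feldman21} and \cite{CCPV11}. This proves Theorem~\ref{inf_mono}. The four bounds also hold for normalized functions. Indeed, $f_T(\emptyset)\le\epsilon'$ does not depend on $T$, and subtracting it changes no demand set.

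\section{Conclusion}\label{sec_con}
We studied how far the guarantee of Sun et al. can be improved given an exact solver for the unconstrained problem. Under a cardinality constraint, their factor $\frac{\beta-e}{e(\beta-1)}$ can be replaced by $\frac{(e-1)\beta-1}{e(\beta-1)}$, and no better constant is possible with polynomially many queries, for any $\beta\neq1$. For monotone functions we found the optimal trade-off under a cardinality constraint, and showed that demand queries do not improve the known one under partition matroids.

One case remains open. For non-monotone $f$ over general matroids and down-closed polytopes, our lower bounds apply, but Theorem~\ref{thm_hard_mono}(iii) shows that the guarantee of Theorem~\ref{thm_alg} does not extend. We do not know whether the bounds given by Theorem~\ref{thm_lift} can always be attained there.

\end{document}
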